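\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern,mathtools,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\renewcommand{\O}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\Omegat}{\widetilde{\Omega}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\ttotal}{t_{\mathrm{total}}}
\newcommand{\tmin}{t_{\mathrm{min}}}
\newcommand{\Nexp}{N_{\mathrm{exp}}}
\newcommand{\Mag}{\mathsf{Mag}}
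\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}

\title{Learning the structure of any Hamiltonian\\ from Bell frequencies alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao proved that an $n$-qubit Hamiltonian with $m$ unknown Pauli terms, of arbitrary locality, can be learned to accuracy $\epsilon$ in evolution time $\Ot(m/\epsilon)$ with time reversal, and in time $\Ot(\|H\|^3/\epsilon^4)$ without it. We give one short, elementary proof of both theorems, including their bounds on time resolution, experiments, ancillas, and computation. Earlier proofs of the $\Ot(m/\epsilon)$ bound find the terms by Bell sampling and then run a second protocol to estimate the coefficients. We remove the second protocol. Bell frequencies already give the magnitudes of the coefficients, and after a known offset has made the coefficients nonnegative, they give the values. The analysis consists of a Taylor estimate, a Chernoff bound, and an induction. The resulting algorithm uses total evolution time $\O(m\log(m)/\epsilon)$, in forward steps of one fixed length $\Theta(1/m)$.
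\end{abstract}

\tableofcontents

\section{Introduction}

The dynamics of a closed quantum system are generated by its Hamiltonian $H$, and recovering $H$ from those dynamics is a basic step in calibrating and verifying quantum devices. The learner may apply $e^{-\ii Ht}$ for times $t$ of its choice. Its main cost is the sum $\ttotal$ of these durations, which for accuracy $\epsilon$ cannot scale better than the Heisenberg limit $1/\epsilon$~\cite{HTFS23}. One also tracks the shortest duration $\tmin$, the number of experiments $\Nexp$, and the number of ancilla qubits.

In \emph{structure} learning, the learner is not told which terms occur in $H$. Bakshi, Liu, Moitra, and Tang~\cite{BLMT24} reached the Heisenberg limit for this task when the terms are local. Zhao~\cite{Zha25} removed locality, so that the $m$ terms may be any of the $4^n-1$ nontrivial Pauli operators. His proof passes through block encodings, singular value transformation, spectral amplification, controlization, and classical shadows.

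Considerably lighter proofs have appeared since~\cite{HMG25,ST25,ACE25}. They keep one feature of the original: a first protocol finds the terms, and a different protocol, with its own circuits and error analysis, measures their coefficients. Is the second protocol needed? We show that it is not. Running the first one twice, with a small known change in between, does the whole job.

\subsection{Main results}

Write $H=\sum_{P\neq\I}\lambda_PP$, where $P$ ranges over $\{\I,X,Y,Z\}^{\otimes n}$ and each $\lambda_P$ is real. An identity term would only multiply the evolution by a global phase, so we omit it. The task is that of \cite[Problem 1.2]{Zha25}.

\begin{problem}\label{prob}
Suppose $\|\lambda\|_\infty\leq1$ and at most $m$ coefficients are nonzero. Given $m\geq1$, $\epsilon\in(0,1)$, and access to $e^{-\ii Ht}$, output a list of pairs $(P,\widehat\lambda_P)$ with $P\neq\I$. With probability at least $2/3$:
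\begin{enumerate}
\item every $P$ with $|\lambda_P|>\epsilon$ is listed;
\item every listed $P$ has $|\lambda_P|>\epsilon/2$ and $|\widehat\lambda_P-\lambda_P|\leq\epsilon$.
\end{enumerate}
\end{problem}

We work in the weaker of Zhao's two access models, \emph{discrete control}: an experiment alternates known gates with forward evolutions, and then measures. To handle his two theorems together, we use a global version of a parameter from \cite{BLMT24}.

\begin{definition}
The \emph{effective sparsity} of $H$ at scale $\epsilon$ is
$s_\epsilon(H)\coloneqq\sum_P\min\{1,\lambda_P^2/\epsilon^2\}$.
\end{definition}

This is at most $m$, and also at most $\|\lambda\|_2^2/\epsilon^2\leq\|H\|^2/\epsilon^2$.

\begin{theorem}[Learning from Bell frequencies]\label{thm:main}
Suppose $\|\lambda\|_\infty\leq1$. Given $\epsilon\in(0,1)$ and $s\geq\max\{1,s_\epsilon(H)\}$, Algorithm~\ref{alg} outputs a vector $\kappa$, as a list of its nonzero entries, such that with probability at least $2/3$,
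\[
|\lambda_P-\kappa_P|\leq\min\{|\lambda_P|,\epsilon\}\qquad\text{for all }P\neq\I.
\]
Every query is to $e^{-\ii H\tau}$ with $\tau=1/(400s)$. Writing $J=\lceil\log_2(1/\epsilon)\rceil$, we have
\[
\ttotal=\O\bigl(s\log(2s)/\epsilon\bigr),\qquad \Nexp=\O\bigl(s^2J\log(2sJ)\bigr).
\]
The algorithm uses $n$ ancilla qubits and $\poly(n,s,1/\epsilon)$ quantum and classical computation.
\end{theorem}

The two upper bounds on $s_\epsilon(H)$ give two solutions to Problem~\ref{prob}.

\begin{corollary}[Structure learning]\label{cor}
Problem~\ref{prob} can be solved with discrete control, $n$ ancilla qubits, and $\poly(n,m,1/\epsilon)$ computation, at either of the following costs:
\begin{enumerate}
\item[(a)] $\ttotal=\O(m\log(2m)/\epsilon)$, $\tmin=\Omega(1/m)$, and $\Nexp=\Ot(m^2\log(2/\epsilon))$;
\item[(b)] $\ttotal=\Ot(\Lambda^2/\epsilon^3)$, $\tmin=\Omega(\epsilon^2/\Lambda^3)$, and $\Nexp=\Ot(\Lambda^4/\epsilon^4)$, given any $\Lambda\geq\|H\|$.
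\end{enumerate}
\end{corollary}

Part (a) implies \cite[Theorem 1.5]{Zha25}. That theorem has $\ttotal=\Ot(m/\epsilon)$ and the same $\Nexp$, but uses time reversal, $\tmin=\Omegat(\epsilon/m^3)$, and $n+\O(\log m)$ ancillas.

Part (b) implies \cite[Theorem 1.6]{Zha25}, which also takes a norm bound as input. That theorem has $\ttotal=\Ot(\Lambda^3/\epsilon^4)$, $\tmin=\Omegat(\epsilon^4/\Lambda^5)$, the same $\Nexp$, and $n+\O(\log\log(\Lambda/\epsilon))$ ancillas. In this comparison we may assume $\Lambda>\epsilon$, since otherwise the empty list is a correct answer.

\subsection{Related work}

Table~\ref{tab} lists algorithms for sparse, nonlocal Hamiltonians, along with the method each uses to obtain signed coefficients.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Reference & $\ttotal$ & $\Nexp$ & Separate protocol for the coefficients\\
\midrule
\cite{Zha25}, time reversal & $m/\epsilon$ & $m^2$ & Shadows of pseudo-Choi states\\
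\cite{Zha25} & $\|H\|^3/\epsilon^4$ & $\|H\|^4/\epsilon^4$ & Shadows of pseudo-Choi states\\
\cite{HMG25} & $m^2/\epsilon$ & $m^2$ & Reshaping, then frequency estimation\\
\cite{ST25} & $m/\epsilon$ & $m^2$ & Reshaping, then frequency estimation\\
\cite{ACE25} & $m/\epsilon$ & $m$ & Isolation, then single-parameter estimation\\
\cite{ZG26} & $\|H\|/\epsilon^2$ & $\|H\|^2/\epsilon^2$ & Band-limited derivative estimation\\
\midrule
Corollary~\ref{cor}(a) & $m/\epsilon$ & $m^2$ & None\\
Corollary~\ref{cor}(b) & $\|H\|^2/\epsilon^3$ & $\|H\|^4/\epsilon^4$ & None\\
\bottomrule
\end{tabular}
\caption{Costs of learning to $\ell_\infty$-error $\epsilon$, up to logarithmic factors. Only the first row evolves backward in time.}
\label{tab}
\end{table}

\medskip\noindent\textbf{The closest proofs.}
The simplest earlier proofs of the $\Ot(m/\epsilon)$ bound that we know are due to Sinha and Tong~\cite{ST25} and to Abbas et al.~\cite{ACE25}. Both already avoid time reversal.

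Sinha and Tong sharpen the analysis of an algorithm of Hu et al.~\cite{HMG25}, and our only circuit is the term-finding circuit of that algorithm. Besides analyzing this circuit, their proof must bound the number of false candidates, bound the error of randomly reshaping $H$ into a single term, and invoke robust frequency estimation. We need none of these three steps.

Abbas et al.\ isolate single terms by a Valiant--Vazirani argument, simulate the isolated evolution with a product formula, detect the term at a random time, and finish with a single-parameter estimation routine. Their algorithm uses fewer experiments than ours and can be run without ancillas. In both works the query durations shrink with $\epsilon$, whereas in Corollary~\ref{cor}(a) they do not.

Shin, Lee, and Oh~\cite{SLO26} also read the residual coefficients from the amplitudes of a Choi state, using sparse pure-state tomography. Their aim is to permit much longer queries, at a higher cost in $m$.

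\medskip\noindent\textbf{Bounds in terms of the norm.}
The evolution time in Corollary~\ref{cor}(b) was obtained by Arunachalam, Dutt, and Escudero Guti\'errez~\cite{ADE24}. Zhou and Gong~\cite{ZG26} achieve the better bound $\Ot(\|H\|/\epsilon^2)$, without control or ancillas. Zhao also records a refinement of his second theorem that approaches this scaling with very large constants~\cite[Corollary 1.7]{Zha25}. We do not reprove that refinement.

\medskip\noindent\textbf{Sources of the ingredients.}
Halving the error by cancelling the current estimate comes from Dutkiewicz, O'Brien, and Schuster~\cite{DOS24}. Doing so with discrete steps whose length is independent of $\epsilon$ comes from \cite{BLMT24}. Our Lemma~\ref{lem:echo} is an elementary relative of their Trotter bound and of \cite[Eq.~(16)]{SLO26}. Bell sampling of a unitary appears in \cite{MO10}, and the square-root form of the Chernoff bound is Okamoto's~\cite{Oka59}.

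For one or two qubits, magnitudes of couplings were read from outcome frequencies in \cite{TV06,MRA07}, and \cite{TV06} finds a sign by trial and feedback. Revealing a sign through a known shift is the principle of homodyne detection, and Manzano, Musso, and Leitao~\cite{MML22} use it for iterative estimation of a real amplitude. Our contribution is to shift all detected terms at once, and to show that this costs only a constant factor and replaces the entire estimation stage.

\subsection{Technical overview}

Let $K=\sum_P\kappa_PP$ be the current estimate. Suppose that the residual $r=\lambda-\kappa$ has $\|r\|_\infty\leq\eta=2^{-j}$. One round of the algorithm halves this bound.

\subsubsection*{Magnitudes from an echo}

The echo $(e^{\ii K\tau}e^{-\ii H\tau})^{2^j}$ runs for time $t=\tau/\eta$, and its coefficient on $P\neq\I$ is close to $-\ii tr_P$. Bell sampling therefore returns $P$ with probability about $t^2r_P^2$. The square root of the observed frequency, divided by $t$, estimates $|r_P|$. We call this subroutine $\Mag_j(\kappa)$; Definition~\ref{def:mag} specifies it. It estimates all the magnitudes simultaneously, to within $\eta/6$.

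\subsubsection*{Signs from an offset}

Let $T$ be the set of terms whose estimated magnitude exceeds $\eta/3$. The other terms already have error at most $\eta/2$. For each $P\in T$ we lower $\kappa_P$ by $\eta$, which makes its residual nonnegative. A second call to $\Mag_j$ then estimates these residuals themselves. The shifted residuals were of order $\eta$ to begin with, so the norm of the residual grows only by a constant factor, and the same analysis covers both calls.

\begin{algorithm}[ht]
\caption{Learning a Hamiltonian from Bell frequencies.}\label{alg}
\KwIn{Accuracy $\epsilon$, sparsity bound $s$, and access to $e^{-\ii H\tau}$ for $\tau=1/(400s)$.}
$\kappa\gets0$ and $J\gets\lceil\log_2(1/\epsilon)\rceil$\;
\For{$j=0,1,\ldots,J-1$}{
  $a\gets\Mag_j(\kappa)$\;
  $T\gets\{P\neq\I: a_P>2^{-j}/3\}$\;
  $\kappa_P\gets\kappa_P-2^{-j}$ for each $P\in T$\;
  $b\gets\Mag_j(\kappa)$\;
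  $\kappa_P\gets\kappa_P+b_P$ for each $P\in T$\;
}
\Return{$\kappa$}
\end{algorithm}

\subsection{Discussion}

The proof below is self-contained apart from the first-order Trotter formula, which serves only to compile the known gate $e^{\ii K\tau}$. We have not optimized constants. Two questions remain about the reach of this approach.

\begin{enumerate}
\item Can an equally simple argument give the $\Ot(m\log(1/\epsilon))$ experiments of \cite{ACE25}, while keeping a step length independent of $\epsilon$?
\item For local Hamiltonians, Shin and Tong~\cite{ShT26} reach the Heisenberg limit with steps of length nearly $1/\|H\|$. Can Bell frequencies achieve this without locality?
\end{enumerate}

\section{Background}

\subsection{Notation}

We write $\ii=\sqrt{-1}$, $\log$ for the natural logarithm, and $\|A\|$ for the operator norm. The notation $\Ot(f)$ hides factors polylogarithmic in $f$. Vectors indexed by Pauli operators are stored as lists of their nonzero entries.

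\subsection{Linear algebra}

Every $n$-qubit operator expands as $A=\sum_PA_PP$, with $A_P=2^{-n}\tr(PA)$. We use the \emph{normalized} Frobenius norm,
\[
\fro{A}^2\coloneqq2^{-n}\tr(A^\dagger A)=\sum_P|A_P|^2\leq\|A\|^2,
\]
which is unchanged when $A$ is multiplied by a unitary on either side. For unitaries $U,U'$ and arbitrary operators $A,B$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
|(UABU')_P|=2^{-n}\bigl|\tr\bigl((PUA)(BU')\bigr)\bigr|\leq\fro{A}\fro{B}.
\end{equation}

\subsection{Bell sampling}

Let $\ket\Omega$ consist of $n$ Bell pairs shared between the system and $n$ ancillas. The states $\ket P=(P\otimes\I)\ket\Omega$ form the Bell basis, and $(V\otimes\I)\ket\Omega=\sum_PV_P\ket P$ for any unitary $V$. Measuring in this basis returns $P$ with probability $|V_P|^2$. We call the outcome a \emph{Bell sample} of $V$. It costs one use of $V$ and $\O(n)$ gates.

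The next bound controls all $4^n$ empirical frequencies at once. It is a Chernoff bound followed by a union bound, and we prove it in Appendix~\ref{app}.

\begin{lemma}\label{lem:freq}
Let $\gamma,\delta\in(0,1)$, and let $f$ be the empirical distribution of $N\geq\gamma^{-2}\log(6/(\gamma^2\delta))$ independent samples from a distribution $p$ on a finite set. With probability at least $1-\delta$, every outcome $x$ satisfies $|\sqrt{f_x}-\sqrt{p_x}|\leq2\gamma$.
\end{lemma}

\section{Estimating magnitudes from an echo}

Throughout this section $K=\sum_{P\neq\I}\kappa_PP$ is Hermitian, and $R=H-K$ has coefficients $r=\lambda-\kappa$. We first expand the echo to linear order in $R$.

\begin{lemma}\label{lem:echo}
Let $\tau>0$, let $k\geq1$ be an integer, and put $t=k\tau$ and $V=(e^{\ii K\tau}e^{-\ii H\tau})^k$. For every $P\neq\I$,
\[
|V_P+\ii tr_P|\leq t\tau\fro{H}\fro{R}+\tfrac12t^2\fro{R}^2.
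\]
\end{lemma}

\begin{proof}
The unitary $W(u)=e^{\ii Ku}e^{-\ii Hu}$ has derivatives
\[
W'(u)=-\ii e^{\ii Ku}Re^{-\ii Hu},\qquad W''(u)=e^{\ii Ku}(KR-RH)e^{-\ii Hu}.
\]
Put $W=W(\tau)$ and $D=W-\I$. Integrating $W'$ gives $\fro D\leq\tau\fro R$. Taylor's formula reads $D+\ii\tau R=\int_0^\tau(\tau-u)W''(u)\,du$. By \eqref{eq:cs} and $\fro K\leq\fro H+\fro R$, it gives
\begin{equation}\label{eq:step}
|D_P+\ii\tau r_P|\leq\tfrac12\tau^2(\fro K+\fro H)\fro R\leq\tau^2\fro H\fro R+\tfrac12\tau^2\fro R^2.
\end{equation}
Applying the identity $W^\ell=\I+\sum_{h=0}^{\ell-1}W^hD$ twice, we get
\[
V=W^k=\I+kD+\sum_{0\leq h<\ell<k}W^hD^2.
\]
By \eqref{eq:cs}, each of the $k(k-1)/2$ summands has $P$-coefficient of magnitude at most $\tau^2\fro R^2$. Adding these bounds to $k$ times \eqref{eq:step} proves the claim.
\end{proof}

We can now specify the subroutine. Fix $\tau=1/(400s)$ and $\gamma=\tau/24$, and for $0\leq j<J$ set
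\[
\delta_j=\frac1{20(J-j)^2},\qquad N_j=\left\lceil\frac1{\gamma^2}\log\frac6{\gamma^2\delta_j}\right\rceil.
\]

\begin{definition}\label{def:mag}
The subroutine $\Mag_j(\kappa)$ draws $N_j$ Bell samples of $(e^{\ii K\tau}e^{-\ii H\tau})^{2^j}$. For $P\neq\I$ it returns $a_P=\sqrt{f_P}/(2^j\tau)$, where $f_P$ is the fraction of samples equal to $P$.
\end{definition}

\begin{proposition}\label{prop:mag}
Let $\eta=2^{-j}$, and suppose that $\|\lambda\|_2\leq\sqrt s$ and $\|r\|_2\leq7\eta\sqrt s$. With probability at least $1-\delta_j$, the output of $\Mag_j(\kappa)$ satisfies $\bigl|a_P-|r_P|\bigr|\leq\eta/6$ for all $P\neq\I$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:echo} with $k=2^j$, so that $t=\tau/\eta$ and $t\fro R\leq7\tau\sqrt s$. This gives
\begin{equation}\label{eq:bias}
\bigl||V_P|-t|r_P|\bigr|\leq\left(7+\tfrac{49}2\right)s\tau^2=\tfrac{63}{800}\tau<\tfrac1{12}\tau.
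\end{equation}
By Lemma~\ref{lem:freq}, with probability at least $1-\delta_j$ we have $\bigl|\sqrt{f_P}-|V_P|\bigr|\leq\tau/12$ for all $P$. Add the two bounds and divide by $t$.
\end{proof}

\section{Learning with an offset}

We prove Theorem~\ref{thm:main} in the next two subsections, and then deduce Corollary~\ref{cor}.

\subsection{Correctness}

For now, assume that the known gates $e^{\ii K\tau}$ are applied exactly.

\begin{lemma}\label{lem:round}
Let $0\leq j<J$ and $\eta=2^{-j}$. Suppose that at the start of round $j$,
\begin{equation}\label{eq:inv}
|\lambda_P-\kappa_P|\leq\min\{|\lambda_P|,\eta\}\qquad\text{for all }P\neq\I.
\end{equation}
With probability at least $1-2\delta_j$, the same holds at the end of the round with $\eta/2$ in place of $\eta$.
\end{lemma}

\begin{proof}
Let $r$ be the residual at the start of the round. Since $\|\lambda\|_\infty\leq1$ and $\epsilon<\eta\leq1$,
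\[
\|\lambda\|_2^2=\sum_P\min\{1,\lambda_P^2\}\leq s,\qquad
\|r\|_2^2\leq\eta^2\sum_P\min\{1,\lambda_P^2/\eta^2\}\leq\eta^2s.
\]
So Proposition~\ref{prop:mag} applies to the first call. Except with probability $\delta_j$,
\[
|r_P|\leq\eta/2\ \text{ for }P\notin T,\qquad |r_P|>\eta/6\ \text{ for }P\in T.
\]
The coordinates outside $T$ do not change during the round, so they satisfy the conclusion.

Let $r'$ be the residual after the offset. For $P\in T$ we have $r'_P=r_P+\eta$, and $\eta/6<|r_P|\leq\eta$ gives
\[
0\leq r'_P\leq7|r_P|.
\]
Hence $\|r'\|_2\leq7\|r\|_2\leq7\eta\sqrt s$, and Proposition~\ref{prop:mag} applies to the second call. Except with probability $\delta_j$, every $P\in T$ ends the round with error
\[
|r'_P-b_P|=\bigl||r'_P|-b_P\bigr|\leq\eta/6.
\]
This is less than $\eta/2$, and also less than $|r_P|\leq|\lambda_P|$.
\end{proof}

Condition \eqref{eq:inv} holds for $j=0$, when $\kappa=0$. By induction, the output satisfies it with $\eta=2^{-J}\leq\epsilon$, except with probability at most $\sum_j2\delta_j\leq\pi^2/60<1/6$.

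\subsection{Resource analysis}

\textbf{Queries.} Round $j=J-\ell$ runs $2N_j=\O(s^2\log(2s\ell))$ experiments. Each one makes $2^j<2^{1-\ell}/\epsilon$ queries of duration $\tau$. Therefore
\[
\Nexp=\O\bigl(s^2J\log(2sJ)\bigr),\qquad
\ttotal=\O\Bigl(\frac s\epsilon\sum_{\ell\geq1}2^{-\ell}\log(2s\ell)\Bigr)=\O\Bigl(\frac{s\log(2s)}\epsilon\Bigr).
\]
The only ancillas are the $n$ qubits used for Bell sampling.

\medskip\noindent\textbf{Gates.} The gate $e^{\ii K\tau}$ is used $Q=\ttotal/\tau$ times. In every run, successful or not, $\kappa$ is supported on observed outcomes, so it has at most $\Nexp$ nonzero entries. Round $j$ moves each entry by at most $2^{-j}(1+1/\tau)$. Thus $\tau\|\kappa\|_1\leq4\Nexp$ at all times. The first-order Trotter bound (see \cite{CST21}) states that for every integer $q\geq1$,
\[
\Bigl\|e^{\ii K\tau}-\Bigl(\prod_Pe^{\ii\kappa_PP\tau/q}\Bigr)^{q}\Bigr\|\leq\frac{\tau^2\|\kappa\|_1^2}{2q}.
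\]
For $q=48Q\Nexp^2$ the right side is at most $1/(6Q)$. Replacing the $Q$ exact gates by these products, one at a time, changes the output distribution by at most $1/6$ in total variation. The success probability is therefore still at least $2/3$. Each Pauli rotation takes $\O(n)$ elementary gates, with no ancillas and no queries, so the gate count is $\poly(n,s,1/\epsilon)$.

\medskip\noindent\textbf{Classical computation.} The classical work is to tally $\Nexp$ strings of $2n$ bits, take square roots, and update $\kappa$. The slack in \eqref{eq:bias} allows each output of $\Mag_j$ to be rounded down to a multiple of $2^{-j}/256$, so polynomial time suffices. This completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{Structure learning}

\begin{proof}[Proof (of Corollary~\ref{cor})]
It suffices to find $\widehat\lambda$ with $\|\lambda-\widehat\lambda\|_\infty\leq\epsilon/4$ and to list the terms with $|\widehat\lambda_P|>3\epsilon/4$. Every term with $|\lambda_P|>\epsilon$ is then listed, and every listed term has $|\lambda_P|>\epsilon/2$.

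For (a), apply Theorem~\ref{thm:main} with accuracy $\epsilon/4$ and $s=m$.

For (b), we use only that $\Lambda\geq\|\lambda\|_2$. Since $\|\lambda\|_2\leq\sqrt m$, we may replace $\Lambda$ by $\min\{\Lambda,\sqrt m\}$, which can only improve the stated bounds. If $\Lambda\leq\epsilon$, return the empty list. Otherwise apply Theorem~\ref{thm:main} to $H/\Lambda$, with accuracy $\epsilon/(4\Lambda)$ and $s=16\Lambda^2/\epsilon^2$, and set $\widehat\lambda=\Lambda\kappa$. The hypotheses hold because $\|\lambda/\Lambda\|_\infty\leq1$ and
\[
s_{\epsilon/(4\Lambda)}(H/\Lambda)\leq16\|\lambda\|_2^2/\epsilon^2\leq s.
\]
Evolving under $H/\Lambda$ for time $\tau$ means evolving under $H$ for time $\tau/\Lambda$. Hence
\[
\tmin=\frac{\epsilon^2}{6400\Lambda^3},\qquad
\ttotal=\O\Bigl(\frac{s\log(2s)}\epsilon\Bigr)=\Ot\Bigl(\frac{\Lambda^2}{\epsilon^3}\Bigr),\qquad
\Nexp=\Ot(s^2)=\Ot\Bigl(\frac{\Lambda^4}{\epsilon^4}\Bigr).
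\]
Finally, $s\leq16m/\epsilon^2$, so the computation is $\poly(n,m,1/\epsilon)$.
\end{proof}

\appendix

\section{Square roots of empirical frequencies}\label{app}

\begin{proof}[Proof (of Lemma~\ref{lem:freq})]
First consider a single event, with probability $\mu>0$ and empirical frequency $\widehat\mu$. For $\nu>0$ put $\theta=\frac12\log(\nu/\mu)$. Markov's inequality applied to $e^{N\theta(\widehat\mu-\nu)}$, together with $1+x\leq e^x$ and $\theta\geq1-e^{-\theta}$, gives
\begin{align*}
\Pr\bigl(\theta(\widehat\mu-\nu)\geq0\bigr)
&\leq\bigl(1+\mu(e^\theta-1)\bigr)^Ne^{-N\theta\nu}\\
&\leq\exp\bigl(N\mu(e^\theta-1)-N\nu(1-e^{-\theta})\bigr)
=e^{-N(\sqrt\nu-\sqrt\mu)^2}.
\end{align*}
For the upper tail take $\sqrt\nu=\sqrt\mu+\gamma$. For the lower tail, which is empty unless $\sqrt\mu>\gamma$, take $\sqrt\nu=\sqrt\mu-\gamma$. We obtain
\begin{equation}\label{eq:oka}
\Pr\bigl(|\sqrt{\widehat\mu}-\sqrt\mu|>\gamma\bigr)\leq2e^{-N\gamma^2},
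\end{equation}
which also holds trivially when $\mu=0$.

Now partition the outcomes into cells. Start from singletons, and as long as two cells each have probability at most $\gamma^2/2$, merge them. At the end, all cells but at most one have probability above $\gamma^2/2$, so there are at most $2/\gamma^2+1\leq3/\gamma^2$ cells. Every cell that is not a singleton has probability at most $\gamma^2$.

By \eqref{eq:oka} and a union bound, except with probability $6\gamma^{-2}e^{-N\gamma^2}\leq\delta$, every cell $C$ satisfies $|\sqrt{f(C)}-\sqrt{p(C)}|\leq\gamma$. This proves the claim for singletons. An outcome $x$ in any other cell $C$ has $\sqrt{p_x}\leq\gamma$ and $\sqrt{f_x}\leq\sqrt{f(C)}\leq2\gamma$, so these two numbers differ by at most $2\gamma$.
\end{proof}

\end{document}
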